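\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\e{\epsilon}
\def\gm{\gamma}
\def\A{\mathbf{A}}
\def\RR{\mathbb{R}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\f}{\mathbf f}
\newcommand{\one}{\mathbf 1}
\newcommand{\sol}{\widehat{\x}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\bigO}{\mathcal O}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{On the exact recovery radius of $\ell_1$-minimization over expander graphs}
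\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many nonzeros $\ell_1$-minimization is guaranteed to recover when the sensing matrix has entries $\pm1$ on the edges of an arbitrary $(k,d,\e)$-expander. For every $\e\le 1/4$ the answer is $(R(\e)+o(1))k$, where $R(\e)$ is given by an explicit equation and satisfies $\frac1{4\e}-\frac1{10}<R(\e)\le\frac1{4\e}$. No decoder can guarantee more than $(\frac{1}{4\e}+o(1))k$, even for binary matrices, so $\ell_1$-minimization is optimal among all decoders as $\e\to0$. The same function is the exact radius of linear programming decoding of expander codes, and for bounded degrees we reach it in linear time. We improve the known radii for every $\e<1/3$. In particular, for large $s$ the customary condition $\e_{2s}<1/6$ may be replaced by $\e_s\le0.2318$ or by $\e_{2s}\le0.3047$.
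\end{abstract}

\section{Introduction}\label{sec:intro}
Matrices with $n$ rows, $N$ columns and only $d$ nonzeros per column serve as sensing matrices in combinatorial compressed sensing and linear sketching \cite{BGIKS,JXHC,MT}, and as parity check matrices of error correcting codes \cite{SS}. They are cheap to store and to apply. The standard uniform guarantees for them rest on a single property of the underlying bipartite graph: it is a \emph{$(k,d,\e)$-expander}, meaning that each set $\cT$ of at most $k$ columns meets at least $(1-\e)d|\cT|$ rows.

Bah and Tanner \cite{BT13,BT18} set out to turn such guarantees into quantitative sampling theorems and to rank recovery algorithms by them. Their method has two inputs. One is a range of dimensions in which expanders exist. The other is, for each algorithm, a condition on $(k,\e)$ under which all $s$-sparse vectors are recovered \cite[Table 1]{BT18}. For $\ell_1$-minimization they use $k=2s$ and $\e<1/6$, from Berinde et al.\ \cite{BGIKS}. These conditions are only sufficient, so the resulting ranking may reflect the proofs as much as the algorithms. For the $\ell_2$ restricted isometry property the sharp conditions are known \cite{CZ,ZL}. Here we ask for the sharp condition on expansion: given $k$ and $\e$, what is the largest sparsity, or \emph{radius}, at which $\ell_1$-minimization succeeds on every expander?

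The strongest earlier results come from coding theory. Feldman et al.\ \cite{FMSSW} proved that linear programming (LP) decoding corrects about $\frac{1-3\e}{1-2\e}k$ errors when $\e<1/3$, and Viderman \cite{Vid} reached this radius in linear time. Dimakis, Smarandache and Vontobel \cite{DSV} showed that guarantees for LP decoding transfer to $\ell_1$-minimization. The work closest to ours is that of Chen, Cheng, Li and Ouyang \cite{CCLO}. They found that the worst-case distance of an expander code is about $k/(2\e)$, so that $k/(4\e)$ is the most a decoder could achieve. For $\e<1/4$ they gave combinatorial decoders whose radii lie between $0.187k/\e$ and $0.208k/\e$, and left the gap to $k/(4\e)$ open.

This work finds the exact radius of $\ell_1$-minimization over signed adjacency matrices, and of LP decoding, for all $\e\le1/4$. It lies within $k/10$ of $k/(4\e)$. Thus the gap in the leading constant is closed, and it is closed by the standard linear programs. The proof converts a vector that defeats $\ell_1$-minimization into a random set of columns that does not expand. Each column is kept with a probability that is a piecewise square-root function of the corresponding entry. This function is chosen so that an inequality holds in each row separately, and so that this inequality is asymptotically tight on a family of extremal graphs, which we also construct. Our results concern arbitrary expanders and make no use of the degree bound asserted in \cite{BT18}.

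Section \ref{sec:prelim} fixes notation and Section \ref{sec:results} states the results. Section \ref{sec:construct} constructs the random set and the extremal graphs. Section \ref{sec:discuss} compares the results with earlier ones. The proofs are in Section \ref{sec:proof}, followed by a conclusion in Section \ref{sec:conclusion} and an appendix containing two auxiliary estimates.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. For $\cS\subseteq[N]$, the vector $\x_\cS$ agrees with $\x$ on $\cS$ and vanishes elsewhere, and $\one_\cS$ is the indicator vector of $\cS$. The entrywise absolute value of $\x$ is $|\x|$, and $\sigma_s(\x)_1$ is the $\ell_1$ distance from $\x$ to the $s$-sparse vectors.

Graphs are bipartite, with left vertices (columns) $[N]$, each of degree $d$, and right vertices (rows) $[n]$, none of them isolated. The neighbors of $\cT\subseteq[N]$ form the set $\Gamma(\cT)$, and the neighbors of row $i$ form the set $\cN_i$. The number of \emph{collisions} of $\cT$ is
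\[
\col(\cT)=d|\cT|-|\Gamma(\cT)|=\sum_{i=1}^n\big(|\cT\cap\cN_i|-1\big)_+ .
\]

\subsection{Definitions}
\begin{definition}[Expander]
Let $k\le N$ be a positive integer. The graph is a \emph{$(k,d,\e)$-expander} if $\col(\cT)\le\e d|\cT|$ whenever $|\cT|\le k$. The least such $\e$ is denoted by $\e_k$. A \emph{signed adjacency matrix} has $A_{ij}\in\{-1,1\}$ for $j\in\cN_i$ and $A_{ij}=0$ otherwise. The \emph{binary} adjacency matrix is the one with all signs positive.
\end{definition}

\begin{definition}[The two linear programs]
Given $\y$ and $\eta\ge0$, \emph{$\ell_1$-minimization} returns any
\begin{equation}\label{eq:bp}
\sol\in\arg\min\{\|\x'\|_1:\ \|\A\x'-\y\|_1\le\eta\}.
\end{equation}
The \emph{expander code} consists of the vectors in $\{0,1\}^N$ that have even weight on every $\cN_i$. \emph{LP decoding} \cite{FWK} minimizes the $\ell_1$ distance to the received word over all $\f\in[0,1]^N$ whose restriction to each $\cN_i$ is a convex combination of binary vectors of even weight.
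\end{definition}

\begin{definition}[Defect]
The \emph{defect} of a nonnegative vector $\z$ in row $i$ is
\[
\delta_i(\z)=\Big(2\max_{j\in\cN_i}z_j-\sum_{j\in\cN_i}z_j\Big)_+ .
\]
\end{definition}
The defect is the amount by which the largest entry in the row exceeds the sum of the others. It is convex, it is $1$-Lipschitz in the $\ell_1$ norm on $\cN_i$, and it vanishes on binary vectors of even weight on $\cN_i$. For every signed adjacency matrix the triangle inequality gives
\begin{equation}\label{eq:bridge}
\delta_i(|\x|)\le|(\A\x)_i| .
\end{equation}
The vectors with no defect form the fundamental cone of \cite{KV}, and \eqref{eq:bridge} is the link between the two programs observed in \cite{DSV}.

\section{Results}\label{sec:results}
For $0<\e\le1/4$ let $t(\e)$ be the solution in $[4\e,9\e/2]$ of
\begin{equation}\label{eq:t}
\big(1-\sqrt{2\e t}\,\big)\,e^{\sqrt{2\e t}-t}=1-(1-\e)t ,
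\end{equation}
and define
\[
R(\e)=\frac1{t(\e)}\quad\text{for } 0<\e\le\tfrac14,
\qquad\qquad
R(\e)=\frac{8(1-3\e)}{9(1-2\e)^2}\quad\text{for }\tfrac14<\e<\tfrac13 .
\]
Lemma \ref{lem:ab} shows that $t(\e)$ exists and is unique, and that
\begin{equation}\label{eq:Rbounds}
\frac1{4\e}-\frac1{10}<R(\e)\le\frac1{4\e}\qquad\text{for }0<\e\le\tfrac14 .
\end{equation}
Our first theorem gives stable and robust recovery up to sparsity $R(\e)k$. It places no restriction on $d$, $n$, $N$ or the right degrees.

\begin{theorem}\label{thm:main}
Fix $\e\in(0,1/3)$ and $\gm\in(0,1)$. There are $k_0$ and $C$, depending only on $\e$ and $\gm$, with the following property. Let $\A$ be a binary or signed adjacency matrix of a $(k,d,\e)$-expander with $k\ge k_0$, and let
\[
s\le(1-\gm)R(\e)k .
\]
If $\x\in\RR^N$ and $\|\A\x-\y\|_1\le\eta$, then every solution of \eqref{eq:bp} satisfies
\[
\|\sol-\x\|_1\le C\big(\sigma_s(\x)_1+\eta/d\big).
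\]
In particular, every $s$-sparse vector is recovered exactly from noiseless measurements.
\end{theorem}

The same radius applies to expander codes.

\begin{theorem}\label{thm:codes}
Let $\e,\gm,k,s$ be as in Theorem \ref{thm:main}. On the code of any $(k,d,\e)$-expander, LP decoding corrects every pattern of at most $s$ errors. If the right degrees are at most $D$, a deterministic algorithm corrects all these patterns in time $\bigO(N)$, where the implied constant depends on $\e,\gm,d,D$.
\end{theorem}

Conversely, $R(\e)$ cannot be increased when $\e\le1/4$.

\begin{theorem}\label{thm:sharp}
Fix $\e\in(0,1/2)$ and $\gm>0$, and let $d$ and $k$ be any integers that are sufficiently large in terms of $\e$ and $\gm$.
\begin{itemize}
\item[a)] If $\e\le1/4$, there are a $(k,d,\e)$-expander, a signed adjacency matrix $\A$ of it, and a set $\cS$ with $|\cS|\le(1+\gm)R(\e)k$, such that noiseless $\ell_1$-minimization fails on a vector supported on $\cS$, and LP decoding fails on the error pattern $\cS$.
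\item[b)] There are a $(k,d,\e)$-expander with binary adjacency matrix $\A$ and two distinct binary vectors $\x,\x'$ of weight at most $(1+\gm)k/(4\e)$ such that $\A\x=\A\x'$.
\end{itemize}
In both cases $N/k$ and the right degrees are bounded in terms of $\e$ and $\gm$.
\end{theorem}
Part b) is the real-valued counterpart of the distance bound in \cite[Theorem 3.2]{CCLO}. We include it because it comes from the same construction. Together with \eqref{eq:Rbounds}, it shows that the radius of $\ell_1$-minimization is at least a fraction $1-2\e/5$ of the radius of any decoder, efficient or not, for $\e\le1/4$.

\section{Construction}\label{sec:construct}
\subsection{A random set of columns}
Suppose that the columns in a row are kept independently with probabilities $p_1,\dots,p_r$. The expected number of collisions in this row is
\begin{equation}\label{eq:c}
c(p_1,\dots,p_r)=\sum_jp_j-1+\prod_j(1-p_j)=\sum_{j\ge2}p_j\Big(1-\prod_{i<j}(1-p_i)\Big).
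\end{equation}
We compare it with $\frac12\sum_jp_j^2$, which is its value for a row with two equal entries. For a row with one entry $\theta\le1$ and many tiny entries, of total $m$ including $\theta$, the difference tends to
\[
g(\theta,m)=m-1+(1-\theta)_+\,e^{\theta-m}-\theta^2/2 .
\]
We use this formula for all $0\le\theta\le m$.

\begin{lemma}\label{lem:Y}
For each $m\ge0$ the function $g(\cdot,m)$ has exactly one zero $\theta(m)$ in $[0,m]$. Put $Y(m)=\theta(m)^2/2$. Then the following hold.
\begin{itemize}
\item[a)] $g(\theta,m)\ge-2\big(\theta^2/2-Y(m)\big)_+$.
\item[b)] $Y$ is convex on $[0,\infty)$, is smooth and strictly convex on $(0,3/2)$, and equals $m-1$ for $m\ge3/2$.
\item[c)] $\max\{2m^2/9,\ m^2/4-m^3/46\}\le Y(m)\le m^2/4$ for $0\le m\le3/2$.
\item[d)] $Y(1.1)>0.275$ and $Y'(1.1)<1/2$.
\end{itemize}
\end{lemma}
The proof is in Appendix \ref{sec:appY}. Equation \eqref{eq:t} says that $Y(t)=\e t$. The sampling probabilities are built from a line lying below the graph of $Y$.

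\begin{lemma}\label{lem:ab}
The function $R$ is well defined and satisfies \eqref{eq:Rbounds}. For each $\e\in(0,1/3)$ there are $a$ and $b$ with $R(\e)=(a-\e)/b$ and
\begin{equation}\label{eq:ab}
\e<a\le\min\{\tfrac12,1-2\e\},\qquad a^2\le b\le\tfrac98a^2,\qquad am-b\le Y(m)\ \text{ for all }m\ge0 .
\end{equation}
\end{lemma}

Fix these $a$ and $b$, and set
\[
\bar\e=\max\{\e,a-b\},\quad \kappa=1-2\bar\e,\quad u=\frac{a-b}{\bar\e},\quad z_*=\kappa u,\quad q(x)=2b-2ax+x^2 .
\]
Since $0<a-b\le a-a^2\le1/4$, we have $\kappa>1/3$, $\kappa\ge a$ and $0<u\le1$. Moreover $\bar\e\le(1-a)/2$, and so
\begin{equation}\label{eq:zstar}
z_*\ge\frac{2a^2(1-9a/8)}{1-a}\ge\frac74a^2>\frac54a^2\ge q(a)\ge a^2,
\qquad q(1)-z_*=1-u\ge0 .
\end{equation}
We may therefore define a nondecreasing function $p:[0,\infty)\to[0,1]$ by
\begin{equation}\label{eq:p}
p(z)=\begin{cases}
a-\sqrt{a^2-z}, & 0\le z\le a^2,\\
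a, & a^2\le z\le q(a),\\
a+\sqrt{z-q(a)}, & q(a)\le z<z_*,\\
1, & z\ge z_*.
\end{cases}
\end{equation}
It is continuous except for a possible jump at $z_*$, of size less than $1$. For $z<z_*$ and $p=p(z)$,
\begin{equation}\label{eq:inverse}
z=2ap-p^2\ \text{ if }p<a,\qquad a^2\le z\le q(a)\ \text{ if }p=a,\qquad z=q(p)\ \text{ if }p>a .
\end{equation}
A column with entry $z$ will be kept with probability $p(z)$. Very large entries are treated through their level sets, as in \cite{BGIKS}, with a weight $\ell(z)$. Each edge of the column is then credited with $\varphi(z)$ collisions. Here
\[
\ell(z)=(z/\kappa-1)_+,\qquad
\varphi(z)=\begin{cases}p(z)^2/2,& z<z_*,\\ z/(2\kappa),& z\ge z_*.\end{cases}
\]
Since $z_*\le\kappa$, we have $p(z)=1$ whenever $\ell(z)>0$.

\begin{lemma}\label{lem:point}
For all $z\ge0$,
\begin{align}
\varphi(z)-\e\ell(z)&\ge ap(z)+(z-b)_+-z/2,\label{eq:P1}\\
p(z)+\ell(z)-\varphi(z)&\ge z/(2\kappa),\label{eq:P2}\\
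\ell(z)\le2\varphi(z),\qquad z&\le2ap(z)+2\varphi(z).\label{eq:P3}
\end{align}
\end{lemma}

The central step is that the collisions in each row pay for the credits of its edges, up to the defect of the row.

\begin{lemma}\label{lem:row}
Let $z_1\ge\dots\ge z_r\ge0$ and $\delta=(z_1-z_2-\dots-z_r)_+$. Then
\[
c\big(p(z_1),\dots,p(z_r)\big)+\sum_{j\ge2}\ell(z_j)\ \ge\ \sum_{j\ge1}\varphi(z_j)-\tfrac32\delta .
\]
\end{lemma}

Summing over the rows gives the inequality from which Theorems \ref{thm:main} and \ref{thm:codes} follow.

\begin{proposition}\label{pro:nsp}
Let $\e\in(0,1/3)$ and $\gm\in(0,1)$, and put
\[
k_0=\frac{4}{\gm^2(a-\e)^2},\qquad\lambda=\frac{\gm(a-\e)}{8a}.
\]
On a $(k,d,\e)$-expander with $k\ge k_0$, every nonnegative $\z\in\RR^N$ and every $\cS$ with $|\cS|\le(1-\gm)R(\e)k$ satisfy
\begin{equation}\label{eq:nsp}
\|\z\|_1-2\|\z_\cS\|_1\ \ge\ \lambda\|\z\|_1-\frac6d\sum_{i=1}^n\delta_i(\z).
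\end{equation}
\end{proposition}

\begin{proof}
By continuity we may assume that the entries of $\z$ are positive and distinct. As a scale factor applied to $\z$ grows from $0$ to $\infty$, the sum $M=\sum_jp(z_j)$ then grows from $0$ to $N\ge k$, with jumps smaller than $1$. Since \eqref{eq:nsp} is homogeneous, we may assume $k-1\le M\le k$. Put $\Delta=d^{-1}\sum_i\delta_i(\z)$.

Let $\cT$ contain each $j$ independently with probability $p(z_j)$. Deleting one element removes at most $d$ collisions, so $\col(\cT)\le\e dk+d(|\cT|-k)_+$. The mean of $|\cT|$ is $M\le k$ and its variance is at most $k$. Hence
\[
\Ex\col(\cT)\le d\big(\e k+\tfrac12\sqrt k\big).
\]
At most $k$ indices have $\ell(z_j)>0$, so expansion also gives
\[
\sum_{i=1}^n\Big(\sum_{j\in\cN_i}\ell(z_j)-\max_{j\in\cN_i}\ell(z_j)\Big)
=\int_0^\infty\col\big(\{j:\ell(z_j)>v\}\big)\,\mathrm dv\le\e d\sum_j\ell(z_j).
\]
Summing Lemma \ref{lem:row} over the rows and dividing by $d$, we obtain
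\begin{equation}\label{eq:sum}
\sum_j\big(\varphi(z_j)-\e\ell(z_j)\big)\le\e k+\tfrac12\sqrt k+\tfrac32\Delta .
\end{equation}
We have $\|\z_\cS\|_1\le b|\cS|+\sum_j(z_j-b)_+$ and $b|\cS|\le(1-\gm)(a-\e)k$. Thus \eqref{eq:P1} and \eqref{eq:sum} give
\begin{align}
\|\z_\cS\|_1-\tfrac12\|\z\|_1&\le(1-\gm)(a-\e)k-a(k-1)+\e k+\tfrac12\sqrt k+\tfrac32\Delta\notag\\
&\le-\gm(a-\e)k+\sqrt k+\tfrac32\Delta\ \le\ -4a\lambda k+\tfrac32\Delta,\label{eq:margin}
\end{align}
where the last step uses $k\ge k_0$.

It remains to compare $k$ with $\|\z\|_1$. By \eqref{eq:P3} and $\e<1/3$, the left side of \eqref{eq:sum} is at least $\frac13\sum_j\varphi(z_j)$. The right side is at most $ak+\frac32\Delta$. Using \eqref{eq:P3} again,
\[
\|\z\|_1\le2aM+2\sum_j\varphi(z_j)\le8ak+9\Delta .
\]
With \eqref{eq:margin} this yields $\|\z\|_1-2\|\z_\cS\|_1\ge\lambda\|\z\|_1-(3+9\lambda)\Delta$. Since $\lambda\le1/8$, \eqref{eq:nsp} follows.
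\end{proof}

\subsection{The extremal graphs}
The extremal graphs use only the two kinds of rows that were compared in the definition of $g$. Their columns form disjoint sets $\cH$ and $\cL$, of sizes $h$ and $Lh$, where $h$ is even and $L\ge1$ is an integer. A \emph{block} is a random partition of $\cH\cup\cL$. It is obtained by applying independent uniform permutations of $\cH$ and of $\cL$ to a fixed partition of one of two kinds.
\begin{itemize}
\item In a \emph{pair block}, each of $\cH$ and $\cL$ is divided into pairs.
\item In a \emph{star block}, every part has one element of $\cH$ and $L$ elements of $\cL$.
\end{itemize}
Taking the parts of $d$ independent blocks as rows gives a graph of left degree $d$. Its expansion is governed by expected values.

\begin{lemma}\label{lem:blocks}
Fix $L\ge1$ and $0<\e'<\e<1$, and let $d$ be sufficiently large in terms of $L,\e',\e$. Let $k\le(L+1)h$. If the graph formed from $d$ independent blocks satisfies $\Ex\col(\cT)\le\e'd|\cT|$ for all $|\cT|\le k$, then it is a $(k,d,\e)$-expander with positive probability.
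\end{lemma}
The proof is in Appendix \ref{sec:appblocks}. The proportion of pair blocks is chosen in Section \ref{sec:psharp}.

\section{Discussion}\label{sec:discuss}
\subsection{Comparison to other guarantees}
Table \ref{tab:radii} compares $R$ with the earlier radii that depend only on $k$ and $\e$. For $\e\le1/4$ we have $R(\e)\ge2/(9\e)$, while the radii in \cite{CCLO} are at most $(\sqrt2-1)/(2\e)$. For $1/4<\e<1/3$, the radius $R(\e)$ exceeds that of \cite{FMSSW,Vid} by a factor between $16/9$ and $8/3$. For the linear programs themselves, combining \cite{FMSSW} with the size--expansion tradeoff of \cite{CCLO} gives at most about $0.134/\e$.

\begin{table}[h]
\centering
\caption{Radii divided by $k$, as $k\to\infty$, rounded down. The starred entry is a limit as $\e\uparrow1/4$.}
\label{tab:radii}
\begin{tabular}{|l||c|c|c|c|c|}
\hline
$\e$ & $1/16$ & $1/12$ & $1/6$ & $1/4$ & $3/10$\\
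\hline\hline
Feldman et al.\ \cite{FMSSW}, Viderman \cite{Vid} & 0.92 & 0.90 & 0.75 & 0.50 & 0.25\\
\hline
Chen et al.\ \cite{CCLO} & 3.31 & 2.48 & 1.12 & $0.75^*$ & --\\
\hline
This work, $R(\e)$ & 3.92 & 2.92 & 1.42 & 0.92 & 0.55\\
\hline
Upper limit for all decoders, $1/(4\e)$ & 4 & 3 & 1.5 & 1 & 0.83\\
\hline
\end{tabular}
\end{table}

The idea of testing expansion on a random subset of a larger set is used in \cite{CCLO}, where the subset is uniform. That suffices for the distance, because the nonzero entries of a codeword are all equal. The vectors that defeat a linear program can have entries of many magnitudes. The sampling rule \eqref{eq:p} and Lemma \ref{lem:row} are what allow us to treat them without loss.

\begin{remark}
The graphs in Theorem \ref{thm:sharp} have $\bigO(k)$ columns and $\bigO(dk)$ rows, and a disjoint union of $(k,d,\e)$-expanders is again one. Adjoining a standard random expander \cite[Chapter 13]{FR} shows that the same failures occur for all large $N/k$, with $d=\bigO(\log(N/k))$ and $n=\bigO(k\log(N/k))$.
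\end{remark}

\subsection{Implications for combinatorial compressed sensing}
In the format of \cite[Table 1]{BT18}, Theorem \ref{thm:main} reads as follows.

\begin{corollary}
Fix $\e>0$ and let $s$ be sufficiently large. The conclusion of Theorem \ref{thm:main} holds under either of the conditions
\[
\e_s\le\e<Y(1)=0.2318\ldots\qquad\text{or}\qquad \e_{2s}\le\e<\frac{2\sqrt2-1}{6}=0.3047\ldots
\]
For signed adjacency matrices the constant $Y(1)$ is best possible.
\end{corollary}
\begin{proof}
For $\e\le1/4$ we have $Y(t(\e))=\e\,t(\e)$, and $Y(t)/t$ is strictly increasing. Hence $R(\e)>1$ for $\e<Y(1)$, and $R(\e)<1$ for $Y(1)<\e\le1/4$. Also $R(\e)>1/2$ for $\e\le1/4$ by \eqref{eq:Rbounds}. For $\e>1/4$, the inequality $R(\e)>1/2$ is equivalent to $36\e^2+12\e<7$. Now apply Theorems \ref{thm:main} and \ref{thm:sharp}.
\end{proof}

The second condition is weaker than each of those listed in \cite{BT18} for sequential sparse matching pursuit, expander iterative hard thresholding and expander recovery. So $\ell_1$-minimization, ranked third there, moves ahead of every listed algorithm that applies to all sparse signals. The remaining one, expander $\ell_0$-decoding \cite{MT}, assumes that the signal is dissociated. For given $N/k$, the usual bound on the number of rows of a random expander is proportional to $k/\e^2$. This quantity is $72s$ under the condition of \cite{BGIKS}, and below $19s$ under our first condition.

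\section{Proofs}\label{sec:proof}
\subsection{Theorem \ref{thm:main}}
Let $\cS$ index $s$ largest entries of $|\x|$, and put $\z=|\sol-\x|$. From $\|\sol\|_1\le\|\x\|_1$ we get $\|\z\|_1-2\|\z_\cS\|_1\le2\sigma_s(\x)_1$. By \eqref{eq:bridge}, $\sum_i\delta_i(\z)\le\|\A(\sol-\x)\|_1\le2\eta$. Proposition \ref{pro:nsp} now gives $\lambda\|\z\|_1\le2\sigma_s(\x)_1+12\eta/d$. \qed

\subsection{Theorem \ref{thm:codes}}
Let $\x$ be the transmitted codeword and $\cS$ the set of errors. For a fixed binary vector $\mathbf v$, the map $\f\mapsto|\f-\mathbf v|$ is affine on the unit cube. On binary vectors it is addition of $\mathbf v$ modulo $2$.

\emph{LP decoding.} If $\f\ne\x$ is feasible, it follows that $\z=|\f-\x|$ has no defect in any row. The objective at $\f$ exceeds that at $\x$ by $\|\z\|_1-2\|\z_\cS\|_1$, which is at least $\lambda\|\z\|_1>0$ by \eqref{eq:nsp}.

\emph{Linear time.} As in \cite{SS}, we remove a constant fraction of the errors in each round and work only near violated checks. Decreasing $\lambda$ if necessary, assume that it is rational. Put
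\[
J=\lceil60D/\lambda\rceil,\qquad\zeta_0=\lambda/32,\qquad\Lambda=2^J/\zeta_0 .
\]
Let $P_i$ be the convex hull of the binary vectors on $\cN_i$ that have the same parity as the received word on $\cN_i$. Let $\rho_i(\f)$ be the Euclidean distance from the restriction of $\f$ to $P_i$, and define
\[
F(\f)=\sum_jf_j+\Lambda\sum_i\rho_i(\f)^2,\qquad\f\in[0,1]^N .
\]
This function is convex, its gradient is $2\Lambda d$-Lipschitz, and $F(\one_\cS)=|\cS|$. We claim that
\begin{equation}\label{eq:growth}
F(\f)-F(\one_\cS)\ge\tfrac\lambda2\|\f-\one_\cS\|_1-\tfrac{\lambda}{16}|\cS| .
\end{equation}

Put $\z=|\f-\one_\cS|$. Comparing $\f$ with its nearest point in $P_i$ gives $\delta_i(\z)\le\sqrt D\rho_i(\f)$. The sum of $\zeta\,|\{j:z_j>\zeta\}|$ over the $J$ values $\zeta=\zeta_02^{-l}$, $0\le l<J$, is at most $2\|\z\|_1$. So for one of these values the set $\cU=\{j:z_j>\zeta\}$ satisfies $\zeta|\cU|\le2\|\z\|_1/J$.

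Let $z'_j=(z_j-\zeta)_+$. The defect of $\z'$ vanishes outside $\Gamma(\cU)$, and on $\Gamma(\cU)$ it is at most $\sqrt D\rho_i(\f)+D\zeta$. We have $6\sqrt D\rho_i/d\le\Lambda\rho_i^2+9D/(d^2\Lambda)$ and $1/\Lambda\le\zeta$. As $|\Gamma(\cU)|\le d|\cU|$, it follows that
\[
\frac6d\sum_i\delta_i(\z')\le\Lambda\sum_i\rho_i(\f)^2+15D\zeta|\cU|\le\Lambda\sum_i\rho_i(\f)^2+\tfrac\lambda2\|\z\|_1 .
\]
Applying \eqref{eq:nsp} to $\z'$, we find
\begin{align*}
F(\f)-F(\one_\cS)&=\|\z\|_1-2\|\z_\cS\|_1+\Lambda\sum_i\rho_i(\f)^2\\
&\ge\lambda\|\z'\|_1+\|\z-\z'\|_1-2\zeta|\cS|-\tfrac\lambda2\|\z\|_1 ,
\end{align*}
which implies \eqref{eq:growth}.

Starting from $\f^0=0$, take $I=\lceil16\Lambda d/\lambda\rceil$ steps of gradient descent on $F$, with step size $1/(2\Lambda d)$ and projection onto the cube. For every $\mathbf v$ in the cube, the standard estimate \cite[Lemma 2.3]{BeT} reads
\[
F(\f^{l+1})-F(\mathbf v)\le\Lambda d\big(\|\f^l-\mathbf v\|_2^2-\|\f^{l+1}-\mathbf v\|_2^2\big).
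\]
Taking $\mathbf v=\f^l$ shows that $F(\f^l)$ is nonincreasing. Taking $\mathbf v=\one_\cS$ and summing gives $F(\f^I)-F(\one_\cS)\le\Lambda d|\cS|/I\le\lambda|\cS|/16$. By \eqref{eq:growth}, $\|\f^I-\one_\cS\|_1\le|\cS|/4$. Flipping the bits $j$ with $f^I_j>1/2$ therefore leaves at most $|\cS|/2$ errors. This is one round, and we repeat it until no check is violated. A round changes nothing in that case, so by the halving property no error remains.

In a gradient step, a zero coordinate stays zero unless one of its rows is violated or contains a nonzero coordinate. At most $d|\cS|$ rows are violated, and $I,d,D$ are constants. Hence a round involves $\bigO(|\cS|)$ coordinates, whose values are rationals of bounded size. Given the list of violated checks, the round and the update of the list take time $\bigO(|\cS|)$. The first list takes time $\bigO(N)$, and the costs of the rounds are bounded by a geometric series. \qed

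\subsection{Theorem \ref{thm:sharp}}\label{sec:psharp}
a) Choose $0<t<t(\e)$ with $1/t<(1+\gm)R(\e)$. Then $Y(t)/t<\e$ by strict convexity. Let $h$ be the least even integer with $th\ge k$. Define $w\in(0,1/2]$ by
\[
\frac{w}{1-w}=e^{\theta(t)-t}.
\]
Use $\lfloor wd\rfloor$ pair blocks, and let the remaining blocks be star blocks.

Consider a nonempty set $\cT$ with $|\cT\cap\cH|=\theta h$ and $|\cT\cap\cL|=\tau h$, where $\theta+\tau\le t$. In a pair block it has at most $h(\theta^2/2+\tau^2/(2L))$ collisions on average. A given row of a star block misses $\cT$ with probability at most $(1-\theta)(1-\tau/L)^L\le(1-\theta)e^{-\tau}$. Put
\[
Q(\theta,\tau)=w\,\theta^2/2+(1-w)\big(\theta+\tau-1+(1-\theta)e^{-\tau}\big).
\]
Since $\tau\le2$ and one block has at most $|\cT|$ collisions,
\begin{equation}\label{eq:mean}
\Ex\col(\cT)\le dh\,Q(\theta,\tau)+\Big(\frac1L+\frac1d\Big)d|\cT| .
\end{equation}

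We claim that $Q(\theta,\tau)/(\theta+\tau)\le Y(t)/t$. Along a ray from the origin, and as long as $\theta\le1$, the term $(1-\theta)e^{-\tau}$ is a product of nonnegative, nonincreasing convex functions. So $Q$ is convex along the ray, and since $Q(0,0)=0$ the ratio does not decrease. On the line $\theta=1$ the ratio is $(w/2+(1-w)\tau)/(1+\tau)$, which increases with $\tau$. It is therefore enough to consider $\theta+\tau=t$. There
\[
\frac{\mathrm d}{\mathrm d\theta}Q(\theta,t-\theta)=\theta\big(w-(1-w)e^{\theta-t}\big),
\]
so the maximum is at $\theta=\theta(t)$. Since $g(\theta(t),t)=0$, the maximum equals $wY(t)+(1-w)Y(t)=Y(t)$. This proves the claim.

Choose $\e'$ strictly between $Y(t)/t$ and $\e$, and then take $L$ and $d$ large. By \eqref{eq:mean} and Lemma \ref{lem:blocks}, some outcome is a $(k,d,\e)$-expander.

Give the two entries of each pair opposite signs. In each star give the element of $\cH$ the sign $+$ and the others the sign $-$. The vector $\z$ equal to $1$ on $\cH$ and to $1/L$ on $\cL$ then satisfies $\A\z=0$. Let $\cS$ consist of $\cH$ and one element of $\cL$. Then $|\cS|=h+1\le(1+\gm)R(\e)k$ for large $k$, and $2\|\z_\cS\|_1>\|\z\|_1$. Thus $\z_\cS-\z$ has the same measurements as $\z_\cS$ and a smaller $\ell_1$ norm, so $\z_\cS$ is not recovered.

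In each row, $\z$ is a nonnegative combination of binary vectors of weight two. Hence $\mu\z$ is feasible for LP decoding when $\mu>0$ is small. If the zero codeword is sent and $\one_\cS$ is received, then $\|\mu\z-\one_\cS\|_1=|\cS|+\mu(\|\z\|_1-2\|\z_\cS\|_1)<|\cS|$, so LP decoding fails.

b) Choose $t$ with $4\e/(1+\gm)<t<4\e$, and let $h$ be the least even integer with $th\ge k$. Use only star blocks, with $L=1$. For $|\cT|\le k$,
\[
\Ex\col(\cT)=\frac dh\,|\cT\cap\cH|\,|\cT\cap\cL|\le\frac t4\,d|\cT| .
\]
Lemma \ref{lem:blocks} gives a $(k,d,\e)$-expander, and its binary adjacency matrix satisfies $\A\one_\cH=\A\one_\cL$. Both vectors have weight $h$, which is at most $(1+\gm)k/(4\e)$ for large $k$. \qed

\subsection{Lemma \ref{lem:ab}}
Let $\e\le1/4$. By Lemma \ref{lem:Y}, $Y(t)/t$ increases strictly from $0$ to $1/3$ on $(0,3/2]$. So $Y(t)=\e t$ has exactly one solution there, and part c) of that lemma places it in $[4\e,9\e/2]$. On this interval $\sqrt{2\e t}\le3\e\le\min\{1,t\}$, so \eqref{eq:t} is equivalent to $g(\sqrt{2\e t},t)=0$, that is, to $Y(t)=\e t$. Thus $t=t(\e)$ is well defined. Part c) also gives
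\[
0\le\frac1{4\e}-\frac1t=\frac{t/4-\e}{\e t}\le\frac{t^2/46}{2t^2/9}<\frac1{10},
\]
which is \eqref{eq:Rbounds}.

Take $a=Y'(t)$ and $b=at-Y(t)=(a-\e)t$. Strict convexity gives $a>\e$, and convexity gives $am-b\le Y(m)$ for all $m\ge0$. By part d), $t<1.1$ and $a<1/2\le1-2\e$. Finally $b\le at-2t^2/9\le9a^2/8$, and the choice $m=2a$ gives $b\ge2a^2-Y(2a)\ge a^2$.

For $1/4<\e<1/3$ take $a=1-2\e$ and $b=9a^2/8$. Then $am-b\le2m^2/9\le Y(m)$ for $m\le3/2$. The inequality $am-b\le Y(m)$ persists beyond $3/2$, where $Y$ has slope $1>a$. The other conditions are immediate. \qed

\subsection{Lemma \ref{lem:point}}
Write $p=p(z)$. Note that $b$ is the midpoint of $[a^2,q(a)]$.

\emph{Inequality \eqref{eq:P1}.} Let $z<z_*$. If $p\ne a$, then both sides equal $p^2/2$ by \eqref{eq:inverse}. If $p=a$, the right side is $a^2+(|z-b|-b)/2\le a^2/2$. Now let $z\ge z_*$. Since $1/(2\kappa)=1/2+\bar\e/\kappa$,
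\[
\varphi(z)-\bar\e\,\ell(z)=z/2+\bar\e\min\{z/\kappa,1\}\ge z/2+\bar\e u=z/2+a-b .
\]
This is the right side of \eqref{eq:P1}, and $\e\le\bar\e$.

\emph{Inequality \eqref{eq:P2}.} For $z\ge z_*$ it follows from $1+\ell(z)\ge z/\kappa$. For $z<z_*$ we need $\kappa(2p-p^2)\ge z$. If $p<a$, this follows from $z=2ap-p^2$ and $a\le\kappa\le1$. Otherwise $z\le q(p)$ and $p\in[a,p_*]$, where $p_*\in(a,1]$ solves $q(p_*)=z_*$. The function $\kappa(2p-p^2)-q(p)$ is concave, so we check the endpoints. At $p=a$ we have $\kappa a(2-a)\ge\frac32a^2\ge q(a)$. At $p=p_*$, \eqref{eq:zstar} gives
\[
1-u=q(1)-q(p_*)=(1-p_*)(1+p_*-2a)\ge(1-p_*)^2 ,
\]
so that $\kappa(2p_*-p_*^2)\ge\kappa u=q(p_*)$.

\emph{Inequalities \eqref{eq:P3}.} For $z\ge z_*$, both $\ell(z)$ and $z$ are at most $z/\kappa=2\varphi(z)$. For $z<z_*$ we have $\ell(z)=0$, and $z\le2ap+p^2$ follows from \eqref{eq:inverse} and $b\le2a^2$. \qed

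\subsection{Lemma \ref{lem:row}}
Appending a zero entry changes nothing, so assume $r\ge2$. Write $p_j=p(z_j)$, so that $p_1\ge\dots\ge p_r$, and put
\[
\Psi=c(p_1,\dots,p_r)+\sum_{j\ge2}\ell(z_j)-\sum_{j\ge1}\varphi(z_j).
\]
We must show that $\Psi\ge-\frac32\delta$.

If $z_1\ge z_*$, then $p_1=1$ and $c=\sum_{j\ge2}p_j$. By \eqref{eq:P2} and $\kappa>1/3$,
\[
\Psi\ge\frac{1}{2\kappa}\Big(\sum_{j\ge2}z_j-z_1\Big)\ge-\frac32\delta .
\]
From now on let $z_1<z_*$. Then all $\ell(z_j)$ vanish and $2\Psi=2c-\sum_jp_j^2$. Put $U=\sum_{j\ge2}p_j$ and $V=\sum_{j\ge2}p_j^2$. By \eqref{eq:c}, $c\ge p_1U$, so
\begin{equation}\label{eq:crude}
2\Psi\ge2p_1U-p_1^2-V .
\end{equation}
Since $V\le p_1U$, this is nonnegative when $U\ge p_1$. We may therefore assume $U<p_1$, and in particular $p_2<p_1$. Three cases remain.

\emph{Case 1: $p_1\le a$.} By \eqref{eq:inverse}, $z_1\ge2ap_1-p_1^2$, and $z_j=2ap_j-p_j^2$ for $j\ge2$. Hence
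\[
\delta\ge2a(p_1-U)-p_1^2+V\ge2p_1(p_1-U)-p_1^2+V=p_1^2+V-2p_1U .
\]
By \eqref{eq:crude}, $2\Psi\ge-\delta$.

\emph{Case 2: $p_1>p_2\ge a$.} Here
\[
z_1-z_2\ge q(p_1)-q(p_2)=(p_1-a)^2-(p_2-a)^2\ge(p_1-p_2)^2 .
\]
Let $\pi=1-(1-p_1)(1-p_2)$. By \eqref{eq:c},
\[
2\Psi\ge-(p_1-p_2)^2+\sum_{j\ge3}p_j(2\pi-p_j).
\]
We claim that $p_j(2\pi-p_j)\ge z_j$ for each $j\ge3$. If $p_j<a$, this follows from $\pi\ge a$. If $p_j\ge a$, then $z_j\le q(p_j)$ and $\pi\ge2p_j-p_j^2$, so
\[
p_j(2\pi-p_j)-z_j\ge2\big(p_j^2(1-p_j)+ap_j-b\big)\ge2\big(ap_j(2-p_j)-b\big)\ge2\big(\tfrac32a^2-b\big)\ge0 .
\]
Therefore $2\Psi\ge-z_1+z_2+\sum_{j\ge3}z_j\ge-\delta$.

\emph{Case 3: $p_1>a>p_2$.} Put $m=\sum_jp_j$ and $\theta=(\sum_jp_j^2)^{1/2}\le m$. By \eqref{eq:inverse},
\[
\delta\ge q(p_1)-\sum_{j\ge2}(2ap_j-p_j^2)=2b-2am+\theta^2 .
\]
With \eqref{eq:ab} this gives $\theta^2/2\le Y(m)+\delta/2$. If $\theta<1$, then $\sum_jp_j^i\le\theta^i$ for $i\ge2$ implies
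\[
\log\prod_j(1-p_j)=-m-\sum_{i\ge2}\frac1i\sum_jp_j^i\ge-m-\sum_{i\ge2}\frac{\theta^i}{i}=\theta-m+\log(1-\theta).
\]
Thus $\prod_j(1-p_j)\ge(1-\theta)_+e^{\theta-m}$, and this is trivially true for $\theta\ge1$ as well. By \eqref{eq:c} and Lemma \ref{lem:Y}a),
\[
\Psi\ge g(\theta,m)\ge-2\big(\theta^2/2-Y(m)\big)_+\ge-\delta .
\]
This completes the proof. \qed

\section{Conclusion}\label{sec:conclusion}
For $\e\le1/4$, the function $R(\e)$ describes exactly what expansion guarantees about $\ell_1$-minimization with signed adjacency matrices and about LP decoding. It is within $1/10$ of the limit $1/(4\e)$ for all decoders, and for codes of bounded degree it is attained in linear time.

Two questions remain. For $1/4<\e<1/3$ we have improved the radius but have not proved a matching upper bound. Also, the example in Theorem \ref{thm:sharp}a) needs signs in order to defeat $\ell_1$-minimization over the reals. For binary matrices our results place that radius between $R(\e)$ and $1/(4\e)$, and we do not know whether it equals the latter for all $\e\le1/4$.

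\section{Appendix}
\subsection{Derivation of Lemma \ref{lem:Y}}\label{sec:appY}
The case $m=0$ is trivial, so let $m>0$. As a function of $\theta^2/2$, the continuous function $g(\theta,m)$ has derivative $-1-e^{\theta-m}$ for $\theta<1$ and $-1$ for $\theta>1$. Both values lie in $[-2,-1]$. Also $g(0,m)>0>g(m,m)$. This gives the unique zero and part a). Since $g(1,m)=m-3/2$ for $m\ge1$, we have $\theta(m)<1$ for $m<3/2$, and $Y(m)=m-1$ for $m\ge3/2$. The zero depends continuously on $m$.

Let $0<m<3/2$. For $x=2m/3$,
\[
g(x,m)\ge\tfrac32x-1+(1-x)(1-x/2)-x^2/2=0 .
\]
So $\theta=\theta(m)\ge2m/3$, which gives $Y(m)\ge2m^2/9$ and $\tau:=m-\theta\le m/3$. By the implicit function theorem $Y$ is smooth, with
\begin{equation}\label{eq:Yprime}
Y'(m)=\frac{1-(1-\theta)e^{-\tau}}{1+e^{-\tau}}=\tanh\frac\tau2+\frac{\theta}{1+e^{\tau}}\in\Big(0,\frac m2\Big].
\end{equation}
Integrating gives $Y(m)\le m^2/4$. Moreover $0<\theta'(m)=Y'(m)/\theta\le3/4$, so both $\theta$ and $\tau$ increase with $m$. The first fraction in \eqref{eq:Yprime} is strictly increasing in each of them. Hence $Y'$ is strictly increasing on $(0,3/2)$, where it stays below $1$. This proves b).

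From $g(\theta,m)=0$ and $e^{-\tau}\ge1-\tau+\tau^2/2-\tau^3/6$ we get
\[
\frac{\theta^2}{2}\ge\theta\tau+\frac{\tau^2}2-\frac{\theta\tau^2}2-\frac{\tau^3}6=\frac{m^2-\theta^2}{2}-\frac{\tau^2(3m-2\tau)}6 .
\]
For $\tau\le m/3$ we have $\tau^2(3m-2\tau)\le7m^3/27$. Thus $Y(m)\ge m^2/4-7m^3/324\ge m^2/4-m^3/46$, which completes c).

For d), note that $0.741<\sqrt{0.55}<0.742$, so $g(\sqrt{0.55},1.1)>0.1+0.258\cdot0.69-0.275>0$. Hence $Y(1.1)>0.275$. The numerator in \eqref{eq:Yprime} equals $m-Y(m)$, and $e^{-1.1/3}>0.69$. Therefore $Y'(1.1)<0.825/1.69<1/2$. \qed

\subsection{Derivation of Lemma \ref{lem:blocks}}\label{sec:appblocks}
There are at most $(e(L+1)h/v)^v$ sets of size $v$. Fix such a set $\cT$, with $1\le v\le k$. Reveal the positions of its elements one at a time, block after block, in $dv$ steps. Then $\col(\cT)$ is the number of steps at which an element lands in a row that is already occupied. Choose $\beta\in(0,1/4)$ with $2(4\beta)^{\e/2}\le1/2$.

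Suppose that $v\le\beta h$. A row has at most $2$ positions for $\cH$ and at most $2L$ positions for $\cL$. So each step gives a collision with conditional probability at most $4v/h$. For $d\ge2/\e$,
\[
\mathrm{Prob}\big(\col(\cT)>\e dv\big)\le2^{dv}(4v/h)^{\e dv}\le2^{-dv}(4v/h)^v .
\]
The sets of this size contribute at most $(4e(L+1)2^{-d})^v$ to the failure probability.

Suppose that $v>\beta h$. Transposing two positions in one permutation changes $\col(\cT)$ by at most $1$. Hence the Doob martingale of $\col(\cT)$ has increments bounded by $1$, and Azuma's inequality gives
\[
\mathrm{Prob}\big(\col(\cT)>\e dv\big)\le e^{-(\e-\e')^2dv/2}.
\]
The sets of this size contribute at most $\big(e(L+1)\beta^{-1}e^{-(\e-\e')^2d/2}\big)^v$.

For large $d$ both bounds are at most $3^{-v}$, and $\sum_{v\ge1}3^{-v}<1$. \qed

\begin{thebibliography}{99}
\bibitem{BT13} B.~Bah and J.~Tanner, Vanishingly sparse matrices and expander graphs, with application to compressed sensing, \emph{IEEE Trans. Inform. Theory} 59 (2013). arXiv:1207.3094.
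\bibitem{BT18} B.~Bah and J.~Tanner, On the construction of sparse matrices from expander graphs, arXiv:1804.09212 (2018).
\bibitem{BeT} A.~Beck and M.~Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, \emph{SIAM J. Imaging Sci.} 2 (2009).
\bibitem{BGIKS} R.~Berinde, A.~C.~Gilbert, P.~Indyk, H.~Karloff and M.~J.~Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, \emph{Proc. Allerton Conference} (2008). arXiv:0804.4666.
\bibitem{CZ} T.~T.~Cai and A.~Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, \emph{IEEE Trans. Inform. Theory} 60 (2014).
\bibitem{CCLO} X.~Chen, K.~Cheng, X.~Li and M.~Ouyang, Improved decoding of expander codes, \emph{IEEE Trans. Inform. Theory} 69 (2023). arXiv:2111.07629.
\bibitem{DSV} A.~G.~Dimakis, R.~Smarandache and P.~O.~Vontobel, LDPC codes for compressed sensing, \emph{IEEE Trans. Inform. Theory} 58 (2012). arXiv:1012.0602.
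\bibitem{FMSSW} J.~Feldman, T.~Malkin, R.~A.~Servedio, C.~Stein and M.~J.~Wainwright, LP decoding corrects a constant fraction of errors, \emph{IEEE Trans. Inform. Theory} 53 (2007).
\bibitem{FWK} J.~Feldman, M.~J.~Wainwright and D.~R.~Karger, Using linear programming to decode binary linear codes, \emph{IEEE Trans. Inform. Theory} 51 (2005).
\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.
\bibitem{JXHC} S.~Jafarpour, W.~Xu, B.~Hassibi and R.~Calderbank, Efficient and robust compressed sensing using optimized expander graphs, \emph{IEEE Trans. Inform. Theory} 55 (2009).
\bibitem{KV} R.~Koetter and P.~O.~Vontobel, Graph-covers and iterative decoding of finite length codes, \emph{Proc. 3rd Int. Symp. on Turbo Codes and Related Topics} (2003).
\bibitem{MT} R.~Mendoza-Smith and J.~Tanner, Expander $\ell_0$-decoding, \emph{Appl. Comput. Harmon. Anal.} 45 (2018). arXiv:1508.01256.
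\bibitem{SS} M.~Sipser and D.~A.~Spielman, Expander codes, \emph{IEEE Trans. Inform. Theory} 42 (1996).
\bibitem{Vid} M.~Viderman, Linear-time decoding of regular expander codes, \emph{ACM Trans. Comput. Theory} 5 (2013).
\bibitem{ZL} R.~Zhang and S.~Li, A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$, \emph{IEEE Trans. Inform. Theory} 64 (2018).
\end{thebibliography}

\end{document}
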